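# THE LIMITING SET OF RETURNS IN DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the model of Blackwell [3], a system has states $1,\dots,S$ and a finite set $A$ of actions. Action $a$, taken in state $s$, earns $i(s,a)$ and leads to $s'$ with probability $q(s'\mid s,a)$. A policy $\pi$ prescribes an action for each day and each state. Its return $V_\beta(\pi)$ is the vector of expected incomes, discounted by $\beta<1$, with one coordinate for each initial state. Blackwell showed that $(1-\beta)V_\beta(\pi)$ converges as $\beta\to1$ when $\pi$ is stationary, and that one stationary policy gives the greatest of all the vectors $V_\beta(\pi)$ for every $\beta$ near 1. We ask what becomes of the other vectors. Does the set

$$X_\beta=\{(1-\beta)V_\beta(\pi):\ \pi \text{ a policy}\}$$

have a limit, and what can the limit be?

A policy in this sense knows the date and the present state, but not the initial state. The coordinates of its return therefore cannot be chosen separately. The set $X_\beta$ records the combinations of outcomes which one schedule can produce for subjects who start in different states, and it need not be convex.

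We show that $X_\beta$ always converges to a compact set $X$. The same limit is obtained from long averages, and it is generated by policies having $S+1$ periodic phases (Theorem 1).

The greatest point of $X$ is given by a stationary policy, but other parts of $X$ can be arbitrary. For $S\ge d+2$ put

$$K_d(X)=\{(x_1,\dots,x_d):\ x \text{ maximizes } x_{d+1}-x_{d+2} \text{ over } X\}.$$

This is what can be earned from the first $d$ states while the advantage of state $d+1$ over state $d+2$ is made as large as possible. *Every nonempty compact subset of $\mathbb R^d$ is $K_d(X)$ for some problem with real data, whose numbers of states and actions are bounded in terms of $d$ alone* (Theorem 2). With rational data, the sets which occur are exactly the sets of limit points of bounded computable sequences of rational vectors (Theorem 3). In particular, there is a rational problem for which the convergence has no computable rate. The convergence as $\beta\to1$, and the occurrence of every compact set, remain true if the daily choices may be randomized (Theorem 4).

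For fixed $\beta$, the returns of randomized stationary policies form a polytope, possibly not convex (Dadashi et al. [6]). Sets of returns under changing data are studied, also for fixed $\beta$, by Li et al. [10]. The closest results for $\beta\to1$ concern problems in which the state is not observed. Maximizing a linear function over $X_\beta$ is such a problem, the hidden state being the pair of initial and present states. Thus convergence of the *convex hull* of $X_\beta$ follows from Rosenberg, Solan and Vieille [14], and for more general weights from Renault and Venel [13]. Chatterjee, Saona and Ziliotto [4] show that finite memory suffices to approach the maximum. Theorem 1 extends these conclusions from the hull to the set itself. Its proof uses invariant measures, as do Venel and Ziliotto [16], and a separation property related to Blackwell's work on nonhomogeneous chains [2].

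When the state is not observed, the limiting maximum cannot in general be computed, even approximately (Madani, Hanks and Condon [11]). From that literature we borrow the passage from signed to stochastic matrices (Turakainen [15]), the coding of polynomials by automata (see [1]), and the magnification of a small bias by repetition (Freivalds [7]; see also [5], [8]). The new steps are to realize a prescribed set exactly, and to make a controller who sees the state behave like one who does not. A characterization resembling Theorem 3 is known for the limit measures of cellular automata [9].

**2. Definitions and notation.** A *problem* consists of $S,A,i,q$. It is *rational* if all values of $i$ and $q$ are rational. A *rule* $f$ assigns an action to each state, and $F$ is the set of rules. As in [3], $r(f)$ is the column of incomes and $Q(f)$ is the Markov matrix determined by $f$. A *policy* is a sequence of rules $\pi=(f_1,f_2,\dots)$, and $T\pi=(f_2,f_3,\dots)$.

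For a word $w=f_1\cdots f_n$, of length $|w|=n$, put

$$Q(w)=Q(f_1)\cdots Q(f_n),\qquad R(w)=\sum_{j=1}^nQ(f_1\cdots f_{j-1})\,r(f_j),$$

an empty product being $I$. When $w$ consists of the first $n$ rules of $\pi$, we write $Q_n(\pi)$ and $R_n(\pi)$.

A nonempty word $w$ is a *cycle* if the powers of $Q(w)$ converge. We then call their limit $Q^*(w)$ and put

$$x(w)=Q^*(w)R(w)/|w|.$$

This is the average income obtained by repeating $w$ forever. The periods of a chain with $S$ states divide $S!$, so any nonempty word becomes a cycle when it is repeated $S!$ times.

A *weighting* is a sequence $\theta_0,\theta_1,\dots$ of nonnegative numbers with sum 1. Put

$$\Delta(\theta)=\sum_{n\ge0}|\theta_{n+1}-\theta_n|,\qquad X(\theta)=\Big\{\sum_{n\ge0}\theta_nQ_n(\pi)r(f_{n+1}):\ \pi\text{ a policy}\Big\}.$$

Each $\theta_n$ is at most $\Delta(\theta)$. The weighting $(1-\beta)\beta^n$ has $\Delta=1-\beta$ and gives $X_\beta$. The average over $N$ days has $\Delta=1/N$.

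The norm $\|\cdot\|$ of a matrix or column is the largest sum of absolute values in a row, so that Markov matrices have norm 1. Let $\bar r=\max_f\|r(f)\|$. Convergence of sets is in the Hausdorff metric. For a nonnegative vector $h$, we write $|h|$ for the sum of its coordinates, and $\mathbb N=\{0,1,\dots\}$.

The *overlap* of two probability vectors $\mu,\nu$ is $\sum_s\min(\mu_s,\nu_s)$. It does not decrease when both are multiplied by the same Markov matrix.

**3. Existence of the limit.** Given words $u_0,\dots,u_S$ and cycles $w_0,\dots,w_S$, define

$$P_0=Q(u_0),\qquad P_j=P_{j-1}Q^*(w_{j-1})Q(u_j).$$

Let $X$ be the closure of the set of all vectors

$$\sum_{j=0}^S\lambda_jP_j\,x(w_j), \tag{1}$$

where the $\lambda_j$ are positive rational numbers with sum 1.

THEOREM 1. *In every problem, $X(\theta)\to X$ as $\Delta(\theta)\to0$. In particular $X_\beta\to X$ as $\beta\to1$.*

The difficulty is that a word which nearly preserves a distribution may leak a little probability, and the leak may become decisive when the word is repeated. The following lemma supplies words which do not leak.

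Let $\Omega$ be the compact metric space of pairs $(M,\pi)$, where $M$ is a Markov matrix and policies have the product topology. Define the continuous map

$$\Phi(M,\pi)=(MQ(f_1),T\pi).$$

A point is *recurrent* if its orbit under $\Phi$ returns infinitely often to each of its neighborhoods.

LEMMA 1. *If $(M,\pi)$ is recurrent and $\epsilon>0$, there are arbitrarily large $n$ such that*

$$\|MQ_n(\pi)^l-M\|\le\epsilon\qquad\text{for all } l\ge0.$$

PROOF. Write $Q_n$ for $Q_n(\pi)$. Let $\mathcal E$ be the set of matrices $E$ such that $ME=M$ and $(Q_n,T^n\pi)\to(E,\pi)$ along some sequence $n\to\infty$. This set is closed, and it is nonempty by recurrence.

It is also closed under multiplication. Given $E,E'\in\mathcal E$ and $L$, choose $m$ so that $Q_m$ is near $E'$ and $T^m\pi$ agrees with $\pi$ in the first $L$ places. Then choose $n$ so that $Q_n$ is near $E$ and $T^n\pi$ agrees with $\pi$ in the first $m+L$ places. Now $Q_{n+m}=Q_nQ_m$ is near $EE'$, and $T^{n+m}\pi$ agrees with $\pi$ in the first $L$ places.

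Taking a limit of powers, we find $E\in\mathcal E$ with $E^2=E$. Let $C_1,C_2,\dots$ be its recurrent classes and $\nu_1,\nu_2,\dots$ their stationary distributions. Every row of $E$ is a mixture of the $\nu_j$. Let $B_j$ be the set of states whose row is exactly $\nu_j$, so that $C_j\subset B_j$.

Choose $m$ so that $Q_m$ is positive wherever $E$ is. There are arbitrarily large $n$ such that $Q_n$ is also positive wherever $E$ is, $\|Q_n-E\|\le\epsilon$, and $Q_{n+m}=Q_nQ_m$. We claim that, for such $n$, the matrix $Q_n$ cannot lead out of $B_j$.

Suppose that $s\in B_j$, $t\notin B_j$ and $Q_n(s,t)>0$. There are $k\ne j$ and $s'\in C_k$ with $E(t,s')>0$. Since also $E(s',s')>0$, rows $s$ and $s'$ of $Q_{n+m}$ are both positive at $s'$. Their overlap cannot decrease at later times, so rows $s$ and $s'$ of $E$ have positive overlap. But these rows are $\nu_j$ and $\nu_k$, which have disjoint supports. This proves the claim.

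For $s\in B_j$ and $l\ge1$, row $s$ of $Q_n^l$ is therefore a mixture of rows of $Q_n$ belonging to $B_j$. It is within $\epsilon$ of $\nu_j$, which is row $s$ of $E$. The rows of $M=ME$ are carried by the union of the $C_j$, so $\|MQ_n^l-ME\|\le\epsilon$.

PROOF OF THEOREM 1. Let $\Delta(\theta^k)\to0$. All our sets lie in the ball of radius $\bar r$. It suffices to prove that (a) each vector (1) is a limit of points of $X(\theta^k)$, and (b) each limit of points of $X(\theta^k)$ along a subsequence belongs to $X$.

For (a), use the policy

$$u_0\,w_0^{N_0}\,u_1\,w_1^{N_1}\cdots u_S\,w_S^{\infty}.$$

For $j<S$, take $N_j$ to be the least number of repetitions which brings the total weight to at least $\lambda_0+\dots+\lambda_j$. Individual weights tend uniformly to zero. Hence the run of $w_j$ has weight tending to $\lambda_j$, each $N_j\to\infty$, and the matrix at the start of this run tends to $P_j$.

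After a bounded number of repetitions, which have vanishing weight, the powers of $Q(w_j)$ are as close as we please to $Q^*(w_j)$. Also, the total weights received during the run by any two positions in $w_j$ differ by at most $\Delta(\theta^k)$. The contribution of the run thus tends to $\lambda_jP_jx(w_j)$.

For (b), suppose that the weighted returns of policies $\pi^k$ tend to $x$. Let $\mu_k$ be the probability measure which puts mass $\theta^k_n$ at $\Phi^n(I,\pi^k)$ for each $n$. It differs from its image under $\Phi$ by at most $2\Delta(\theta^k)$ in total variation. Along a subsequence, $\mu_k$ converges weakly to an invariant measure $\mu$. With $\psi(M,\pi)=Mr(f_1)$, we have $x=\int\psi\,d\mu$.

By the theorems of Poincaré and Birkhoff, almost every $(M,\pi)$ is recurrent, lies in the support of $\mu$, and has a limit

$$\bar\psi(M,\pi)=\lim_n MR_n(\pi)/n.$$

Moreover $x=\int\bar\psi\,d\mu$, so $x$ is in the closed convex hull of the values of $\bar\psi$ at such points. Since $X$ is closed, Carathéodory's theorem reduces (b) to showing that

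$$\sum_{j=0}^S\lambda_j\bar\psi(M_j,\pi_j)\in X \tag{2}$$

for any $S+1$ such points and positive rational $\lambda_j$ with sum 1.

Fix $\epsilon>0$. Apply Lemma 1 to $(M_j,\pi_j)$, with $n$ so large that $M_jR_n(\pi_j)/n$ is within $\epsilon$ of its limit. Let $w_j$ consist of the first $n$ rules of $\pi_j$, repeated $S!$ times. Then $M_jx(w_j)$ is a limit of averages of the vectors $M_jQ_n(\pi_j)^lR_n(\pi_j)/n$. Consequently

$$\|M_jQ^*(w_j)-M_j\|\le\epsilon,\qquad \|M_jx(w_j)-\bar\psi(M_j,\pi_j)\|\le(1+\bar r)\epsilon. \tag{3}$$

All the chosen points lie in the support of $\mu$. There are therefore a single $k$ and times $n_j$ with $\|Q_{n_j}(\pi^k)-M_j\|<\epsilon$ for every $j$. Renumber so that $n_0\le\dots\le n_S$. Let $u_j$ be the part of $\pi^k$ from day $n_{j-1}+1$ through day $n_j$, where $n_{-1}=0$. Then $\|P_0-M_0\|<\epsilon$, and (3) gives

$$\|P_{j+1}-M_{j+1}\|\le\|P_jQ^*(w_j)-Q_{n_j}(\pi^k)\|+\epsilon\le\|P_j-M_j\|+3\epsilon. \tag{4}$$

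The resulting vector (1) is within $(1+\bar r)\epsilon+(3S+1)\bar r\epsilon$ of the vector in (2). Letting $\epsilon\to0$ finishes the proof.

The proof applies to any finite family of pairs $(r,Q)$, and so covers problems with an unobserved state as well. If all transition probabilities are positive, every $x(w)$ has equal coordinates, and (1) shows that $X$ is a segment of the diagonal. Without positivity much more can happen.

**4. The possible limits.** Every nonempty compact $K\subset\mathbb R^d$ is the set of limit points of a bounded sequence of rational vectors: list, one after another, finer and finer finite approximations to $K$. Call $K$ *describable* if the sequence can be taken to be computable.

THEOREM 2. (a) *For every nonempty compact $K\subset\mathbb R^d$ there is a problem with $K_d(X)=K$. Its numbers of states and actions are bounded by a function of $d$.*

(b) *If $K$ is describable, there is a rational problem with $K_d(X)=K$, in which the maximum of $x_{d+1}-x_{d+2}$ over $X$ is rational.*

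We shall encode $K$ in a polynomial, then in an automaton, and finally in a problem. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [12]: for every recursively enumerable $Z\subset\mathbb N^m$ there is a polynomial $D_0(n,l)$ with integer coefficients such that $n\in Z$ if and only if $D_0(n,l)=0$ for some tuple $l$ of nonnegative integers.

LEMMA 2. *For every $Z\subset\mathbb N^m$ there is a real polynomial $D(n,l)\ge0$ such that, for tuples of nonnegative integers,*

(a) *if $n\notin Z$, then $D(n,l)\ge1$ for all $l$;*

(b) *if $n\in Z$, then $|n|D(n,l)<1$ for some $l$.*

*Its degree and number of variables are bounded in terms of $m$. If $Z$ is recursively enumerable, there is a nonnegative polynomial with integer coefficients satisfying* (a) *and* (b).

PROOF. For the last assertion take $D_0^2$. For general $Z$, let $\iota(n)=2^{n_1}3^{n_2}5^{n_3}\cdots$. This is injective, and $\iota(n)>|n|$. Put

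$$b_k=4^{k^2},\qquad \omega=\sum_{k\ge1,\ k\notin\iota(Z)}\frac1{2b_k}.$$

The fractional part of $b_k\omega$ lies in $[0,4^{-2k-1}]$ if $k\in\iota(Z)$, and in $[\frac12,\frac12+4^{-2k-1}]$ otherwise.

The computable relation $b=b_{\iota(n)}$ is represented by an integer polynomial $D_1(n,b,l')$ which depends only on $m$. With $l=(b,c,l')$, take

$$D=D_1(n,b,l')^2+16(b\omega-c)^2.$$

If $n\notin Z$, one of the two terms is at least 1. If $n\in Z$ and $k=\iota(n)$, we can make $D\le4^{-4k}<1/k$.

Call a function $g$ on the words over a finite alphabet a *positive series* if

$$g(a_1\cdots a_n)=\alpha B(a_1)\cdots B(a_n)\gamma$$

for some nonnegative row $\alpha$, square matrices $B(a)$ and column $\gamma$. We recall three standard constructions.

First, nonnegative constants, the function $\delta^{|u|}$ for $\delta>0$, and the number of occurrences of a letter are positive series. Sums and products of positive series are obtained from direct sums and Kronecker products. Thus a polynomial with nonnegative coefficients in the letter counts is a positive series.

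Second, if $g$ is a positive series, so is $1-\delta^{|u|+2}g(u)$ for small $\delta>0$. Choose $\delta$ so that $\delta\alpha$, $\delta B(a)$ and $\delta\gamma$ have row sums at most 1. Add an absorbing index to receive the missing mass. Use the final column $1-\delta\gamma$, with entry 1 at the new index.

Third, add a letter $\#$, so that each word is uniquely of the form $u_1\#\cdots\#u_N$ with the $u_k$ free of $\#$. Then $\prod_kg(u_k)$ is a positive series, with $B(\#)=\gamma\alpha$. So is $\sum_kg(u_k)$: use the row $(1,\alpha,0)$, the column with blocks $0,\gamma,1$, and the matrices

$$\begin{pmatrix}1&0&0\\0&B(a)&0\\0&0&1\end{pmatrix}\ \text{ for } a,\qquad \begin{pmatrix}1&\alpha&0\\0&0&\gamma\\0&0&1\end{pmatrix}\ \text{ for } \#.$$

Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$, and identify $n\in\mathbb N^m$ with $\sum_{j\ge1}n_je_j$.

LEMMA 3. *For every $Z\subset\mathbb N^m$ there is a vector $h=(h_0,\dots,h_m)$ of positive series, never zero, such that*

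(a) *every $h(w)$ is a nonnegative combination of elements of $Z$ and of $e_0,\ e_0+e_1,\dots,e_0+e_m$;*

(b) *for each $n\in Z$, the vector $(n+e_0)/(|n|+1)$ is a limit of vectors $h(w)/|h(w)|$.*

PROOF. Let $\phi=1-|n|D(n,l)$, with $D$ from Lemma 2. Take one letter for each variable. Counting the letters of a word $u$ gives values $n(u)$ and $\phi(u)$.

Write $\phi=\phi^+-\phi^-$, where both polynomials have nonnegative coefficients, and put $c(u)=\delta^{|u|+2}$. For small rational $\delta$, the function $1+c\phi=(1-c\phi^-)+c\phi^+$ is a positive series. For $w=u_1\#\cdots\#u_N$ define

$$Y=\sum_kc(u_k)\big(n(u_k)+e_0\big),\qquad \Pi=\prod_k\big(1+c(u_k)\phi(u_k)\big),\qquad h=\Pi Y+|Y|e_0.$$

The coordinates of $h$ are positive series, and $h\neq0$.

Write $Y=Y'+Y''+Y_0e_0$. Here $Y'$ collects the terms $c(u_k)n(u_k)$ with $n(u_k)\in Z$, $Y''$ collects the other terms $c(u_k)n(u_k)$, and $Y_0=\sum_kc(u_k)$. For (a) it suffices that

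$$\Pi|Y''|\le\Pi Y_0+|Y|,$$

since each unit of $\Pi Y''$ can then be paired with a unit of $e_0$. This is clear if $\Pi\le1$. If $\Pi>1$, then $1+t\le e^t$ and Lemma 2(a) give

$$0<\sum_kc(u_k)\phi(u_k)\le Y_0-|Y''|,$$

and the inequality again follows.

For (b), choose $u$ with $n(u)=n$ and $\phi(u)>0$, and take all $u_k=u$. As $N\to\infty$ we have $\Pi\to\infty$, while $Y$ remains a multiple of $n+e_0$.

The next lemma gives the automaton. Its last property, that certain states are always well occupied, will allow us to enforce its rules.

LEMMA 4. *Let $K\subset\mathbb R^d$ be nonempty and compact. There are a finite set $\Xi$, a finite alphabet $\Lambda$, Markov matrices $P(a)$ on $\Xi$ for $a\in\Lambda$, probability rows $\sigma_0,\dots,\sigma_d$, a column $\rho$, a map $o:\Xi\to\Xi$ and a number $0<\eta\le1$ with the following properties. Write $P(w)$ for the product along a word $w$, and put $G_k(w)=\sigma_kP(w)\rho$.*

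(a) *$G_0\ge0$, and $K$ is exactly the set of limits of $(G_1(w),\dots,G_d(w))$ along sequences of words for which $G_0(w)\to0$.*

(b) *$\sigma_0\ge\eta\sigma_k$ for every $k$.*

(c) *For all $\xi$, $a$ and $w$, both $\sigma_0P(w)$ and row $\xi$ of $P(a)$ give probability at least $\eta$ to $o(\xi)$.*

PROOF. Let $K$ be the set of limit points of the bounded rational sequence $z^1,z^2,\dots$. Write points of $\mathbb R^{d+1}$ as $(z,t)$, and put

$$\zeta^k=(z^k,\ z^k\cdot z^k+1/k).$$

Let $m=d+2$, and let $v_1,\dots,v_m$ be rational vertices of a simplex containing all $\zeta^k$. Choose $n^k\in\mathbb N^m$ with $|n^k|\ge k$ and $\sum_jn^k_jv_j=|n^k|\zeta^k$. Put $Z=\{n^1,n^2,\dots\}$. Choose a rational $v_0=(0,t_0)$ so high that $v_0$ and all the points $(v_0+v_j)/2$ satisfy $t>z\cdot z$.

Let $C$ be the convex hull of these last points and of the closure of $\{\zeta^k\}$. It is compact. Its generators satisfy $t\ge z\cdot z$, and those giving equality are the points $(z,z\cdot z)$ with $z\in K$. Since $z\cdot z$ is strictly convex,

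$$t\ge z\cdot z\ \text{ on } C,\quad\text{with equality only if } z\in K. \tag{5}$$

Take $h$ from Lemma 3. The points $\sum_jh_j(w)v_j/|h(w)|$ lie in $C$, and they come arbitrarily close to each $(z,z\cdot z)$ with $z\in K$.

By a direct sum we may write $h_j(w)=\alpha B(w)\gamma_j$ with common $\alpha$ and $B$, on an index set $J$. Multiply $\alpha$, the $B(a)$ and the $\gamma_j$ by a small rational constant, so that $\alpha$, each $B(a)$ and $\sum_j\gamma_j$ have row sums at most $\frac12$. This does not change $h(w)/|h(w)|$. Now put

$$\gamma_j'=\frac{\gamma_j}2+\frac{\gamma_0+\dots+\gamma_m}{2(m+1)},\qquad v_j'=2v_j-\frac{v_0+\dots+v_m}{m+1},\qquad h'_j(w)=\alpha B(w)\gamma'_j.$$

Then $|h'|=|h|$, $\sum_jh'_jv'_j=\sum_jh_jv_j$, and every coordinate of $h'/|h'|$ is at least $1/(2m+2)$.

We first build an automaton with states $(j,s)$. The *register* $j$ is in $\{0,\dots,m\}$, and $s\in J\cup\{*\}$. Its letters are those of $h$, together with two brackets.

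- The letter $[$ sends any $(j,s)$ to $(j,s')$, $s'\in J$, with probability $\alpha_{s'}$.
- A letter $a$ of $h$ sends $(j,s)$, $s\in J$, to $(j,s')$ with probability $B(a)_{ss'}$.
- The letter $]$ sends $(j,s)$, $s\in J$, to $(j',*)$ with probability $(\gamma'_{j'})_s$.

In every case the remaining probability, which is at least $\frac12$, goes to $(j,*)$. Start with $s=*$, and give the register the average of the point mass at 0 and the uniform distribution. The initial mean of $v'_j$ is then $v_0$.

After every word, $j$ and $s$ are independent, and $s=*$ with probability at least $\frac12$. The distribution $\nu$ of the register changes only on completing a group $[w]$ with no bracket inside. It then becomes

$$(1-|h'(w)|)\,\nu+h'(w).$$

Hence every $\nu_j$ stays at least $1/(2m+2)$, and the mean $(z,t)=\sum_j\nu_jv'_j$ stays in $C$. By repeating a suitable group we can bring this mean arbitrarily close to any $(z,z\cdot z)$ with $z\in K$.

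The required automaton consists of two independent copies of this one, reading the same word, and a tag in $\{-d,\dots,d\}$ which never changes. Both copies start as above. Under $\sigma_k$, $1\le k\le d$, the tag is $k$. Under $\sigma_0$ it is uniform.

If the two registers are $j$ and $j'$, write $v'_j=(\hat z,\hat t)$ and $v'_{j'}=(\hat z',\hat t')$. Let $\rho=\pm\hat z_k$ for the tag $\pm k$, $k\ge 1$, and $\rho=\hat t-\hat z\cdot\hat z'$ for the tag 0. By independence,

$$G_k(w)=z_k\quad(1\le k\le d),\qquad G_0(w)=\frac{t-z\cdot z}{2d+1}.$$

Thus (a) follows from (5) and the compactness of $C$. Let $o$ replace $s$ by $*$ in both copies. Then (b) and (c) hold with $\eta=(2d+1)^{-1}(4m+4)^{-2}$.

PROOF OF THEOREM 2. A policy may use different letters in different states of the automaton. To discourage this we add a second subject, who occupies the passages for all letters but one. Subjects who meet have the same prospects thereafter, and this reduces the difference between their returns.

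Add a letter *stop* to $\Lambda$. The states of the problem are:

- entry states $1,\dots,d+2$, and two states $p,p'$;
- the states $\xi\in\Xi$, and an absorbing *terminal* copy $\bar\xi$ of each;
- a *gate* $(\xi,a)$ for each $\xi$ and each letter $a$, including *stop*.

The law of motion is as follows. Actions are duplicated where necessary to obtain a common action set.

- State $k\le d$ leads into $\Xi$ with distribution $\sigma_k$, and state $d+2$ does so with distribution $\sigma_0$. States $d+1$ and $p'$ lead to $p$.
- At $\xi$, action $a$ leads to the gate $(\xi,a)$.
- At $p$, action $a$ leads with equal probabilities, say $1/N$, to $p'$ and to each gate whose letter is not $a$.
- At a gate $(\xi,a)$ there are two actions. *Leaving* leads to $p$. *Passing* leads into $\Xi$ according to row $\xi$ of $P(a)$, or to $\bar\xi$ if $a$ is *stop*.

Put $\kappa=6N/\eta$ and $H=1+\|\rho\|+2\kappa\|\rho\|$. The income is $\rho_\xi$ at $\bar\xi$, and $H$ at every nonterminal state.

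Fix a policy. Call the process started at $d+1$ the *guard*, and the process started at $d+2$ the *traveler*. On day $n$, let $c'_n$ be the probability that the guard is in a terminal state, and $c''_n$ the probability that the traveler is not. Put $c_n=c'_n+c''_n$. The overlap of their distributions on day $n$, and hence on every earlier day, is at most $c_n$.

Round $l$ consists of days $2l$ and $2l+1$. Its letter is $a_l=f_{2l}(p)$, and the gates with other letters are *closed* in that round. The round is *regular* if $a_l$ is not *stop* and $f_{2l+1}$ chooses to leave at every closed gate. Let $\tau$ be the first round which is not regular, and put $w=a_1\cdots a_{\tau-1}$. If all rounds are regular, put $\tau=\infty$ and let $w$ be empty.

A regular round takes $p$ back to $p$. It takes a state of $\Xi$ either through the gate with letter $a_l$ and back into $\Xi$, or to $p$. In particular $c''_n=1$ for $n\le2\tau+1$.

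Suppose $\tau<\infty$. Call a path *obedient* if it passes a gate with letter $a_l$ in each round $l\le\tau$. Obedient paths have the same probabilities as the corresponding paths of the automaton. Let $\epsilon$ be the probability that the traveler is not obedient.

A disobedient traveler is at $p$ on day $2\tau$, or at a closed gate on day $2\tau+1$, or at $p$ on day $2\tau+2$. On each of these days the guard has probability at least $1/N$ at each of the states concerned. For the last day this is ensured by $p'$. One of the three events has probability at least $\epsilon/3$, so

$$c_n\ge\epsilon/(3N)\qquad\text{for } n\ge2\tau+2. \tag{6}$$

Suppose further that $a_\tau$ is not *stop*. Then the policy passes some closed gate $(\xi,a)$ in round $\tau$. If $a$ is *stop*, we have $c'_n\ge1/N$ from day $2\tau+2$ on. Otherwise, by Lemma 4(c), on day $2\tau+2$ the guard is at $o(\xi)$ with probability at least $\eta/N$, and the traveler is there with probability at least $\eta-\epsilon$. Using this overlap if $\epsilon\le\eta/2$, and (6) if $\epsilon>\eta/2$, we obtain $c_n\ge1/\kappa$ for $n\ge 2\tau+2$.

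We have shown that, for every policy and every day $n$,

$$\text{either }\ \kappa c_n\ge1,\quad\text{or }\ n\ge2\tau+2,\ \ a_\tau=\textit{stop}\ \text{ and }\ \epsilon\le\kappa c_n. \tag{7}$$

In both cases the traveler's distribution on day $n$ has overlap at least $1-\kappa c_n$ with $\sigma_0P(w)$, regarded as a distribution on the terminal states. By Lemma 4(b), the process started at $k\le d$ is disobedient with probability at most $\epsilon/\eta$. Its distribution therefore has overlap at least $1-\kappa c_n/\eta$ with $\sigma_kP(w)$.

Let $I_s$ be the expected income on day $n$ from initial state $s$. Separating the terminal from the nonterminal incomes gives

$$I_{d+1}\le H-(H-\|\rho\|)c'_n,\qquad I_{d+2}\ge Hc''_n+G_0(w)-2\|\rho\|\kappa c_n.$$

Hence $I_{d+1}-I_{d+2}\le H-G_0(w)-c_n$. Also $|I_k-G_k(w)|\le2H\kappa c_n/\eta$ for $k\le d$. The word $w$ does not depend on $n$. So for $x=(1-\beta)V_\beta(\pi)$ and $c=(1-\beta)\sum_{n\ge1}\beta^{n-1}c_n$,

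$$x_{d+1}-x_{d+2}\le H-G_0(w)-c,\qquad |x_k-G_k(w)|\le2H\kappa c/\eta\quad(1\le k\le d). \tag{8}$$

It follows that $x_{d+1}-x_{d+2}\le H$ on $X$. If $x\in X$ gives equality, approximate it by points of $X_\beta$. By (8), the corresponding $G_0(w)$ and $c$ tend to 0, and $G_k(w)\to x_k$. Lemma 4(a) shows that $(x_1,\dots,x_d)\in K$.

Conversely, take any word $w$ and follow it by *stop* repeated forever. In round $l$, choose the $l$th letter at $p$ and at every $\xi$, pass the gates with this letter, and leave all the others. This policy is eventually stationary, so its normalized return converges to a point of $X$. The first $d+2$ coordinates of that point are

$$G_1(w),\dots,G_d(w),\ H,\ G_0(w).$$

By Lemma 4(a) and the compactness of $X$, the maximum of $x_{d+1}-x_{d+2}$ is $H$, and every point of $K$ belongs to $K_d(X)$.

The sizes of all the matrices and alphabets depend only on $d$ and on the degree and number of variables of $D$. This proves (a). If $K$ is describable, we may take the sequence $n^k$ computable. Then $Z$ is recursively enumerable, and $D$ may be taken with integer coefficients. Every number in the construction, including $H$, is then rational. This proves (b).

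THEOREM 3. *A set $K\subset\mathbb R^d$ is $K_d(X)$ for some rational problem if and only if it is describable.*

PROOF. One direction is Theorem 2(b). For the other, take a rational problem. Repeating a cycle $S!$ times changes neither $Q^*(w)$ nor $x(w)$, so in (1) we need only use $S!$-fold repetitions of arbitrary nonempty words. For these, $Q^*(w)$ is rational and can be found by linear algebra. Thus there is a computable sequence $x^1,x^2,\dots$ of rational vectors dense in $X$.

Write $\ell(x)=x_{d+1}-x_{d+2}$ and $H_n=\max_{j\le n}\ell(x^j)$. Then $H_n$ increases to the maximum $H$ of $\ell$ over $X$. For each $k\ge 1$, partition $\mathbb R^S$ into cubes of side $2^{-k}$, said to be of level $k$.

We produce a new sequence in stages. At stage $n$, examine all $j,k\le n$. If $\ell(x^j)\ge H_n-2^{-k}$ and the cube of level $k$ containing $x^j$ is unmarked, output $x^j$ and mark that cube.

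Every level contributes at least one term, and only finitely many. So levels and stages both tend to infinity along the new sequence, and each of its limit points maximizes $\ell$ over $X$.

Conversely, let $x$ be a maximizer. For every $k$, some $x^j$ is within $2^{-k-1}$ of $x$, and so has $\ell(x^j)\ge H-2^{-k}$. Its cube of level $k$ is eventually marked, by a term within $2^{1-k}$ of $x$. Hence $x$ is a limit point. Taking the first $d$ coordinates of the new sequence completes the proof.

By [3], the greatest point of $X_\beta$ is within $O(1-\beta)$ of its limit. No such estimate holds for the whole set.

COROLLARY. *There is a rational problem for which no algorithm, given $k$, produces a finite set of rational vectors within Hausdorff distance $2^{-k}$ of $X$. In particular, no algorithm produces a rational $\beta<1$ with $X_\beta$ within $2^{-k}$ of $X$.*

PROOF. Let $z=\sum_{j\in W}4^{-j}$, where $W\subset\mathbb N$ is recursively enumerable but not recursive. Then $z$ is not computable, but $\{z\}$ is describable. Apply Theorem 2(b) with $d=1$, and let $H$ be the rational maximum.

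Suppose that the finite approximations could be computed. From the $k$th one, retain the points with $x_2-x_3\ge H-2^{1-k}$. One of them has first coordinate within $2^{-k}$ of $z$. By compactness, all their first coordinates tend to $z$ as $k\to\infty$. Waiting until both $2^{-k}$ and the spread of these coordinates are small would compute $z$.

The second assertion follows because $X_\beta$, for rational $\beta$, can be approximated by truncating the series for the return.

**5. Randomized rules.** Now allow a rule to assign to each state a probability distribution on actions. A randomized policy is a sequence of such rules, so it still depends only on the date and the present state. Let $X'_\beta$ be the resulting set of normalized returns.

THEOREM 4. *In every problem, $X'_\beta$ converges as $\beta\to1$ to a compact set $X'\supset X$. In the problems constructed for Theorem 2, $K_d(X')=K$.*

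PROOF. For convergence, it suffices to show that a limit $x$ of points of $X'_\beta$ along one sequence $\beta\to1$ is at distance tending to zero from $X'_\beta$ as $\beta\to1$ in any manner. The randomized rules form a compact set, so we may construct $\mu$ as in Theorem 1. It is again enough to treat the combinations in (2).

Apply Birkhoff's theorem to the indicators of a countable base of open sets. For almost every point, the times of return to each basic neighborhood have a positive density. Choose the $(M_j,\pi_j)$ with this property. Given $\epsilon>0$, each large $N$ then has a time $n=N+o(N)$ with

$$\|M_jQ_n(\pi_j)-M_j\|<\epsilon.$$

Choose the words $u_j$ as before. Use $u_0$, then the first $N_0$ rules of $\pi_0$, then $u_1$, and so on, ending with all of $\pi_S$. We may take the $N_j$ to be return times for which

$$\beta^{N_0+\dots+N_j}\to1-\lambda_0-\dots-\lambda_j\qquad(j<S).$$

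As in (4), the run of $\pi_j$ starts from a matrix within $(3j+1)\epsilon$ of $M_j$. Its weight tends to $\lambda_j$. Since $M_jR_n(\pi_j)/n\to\bar\psi(M_j,\pi_j)$, summation by parts shows that its contribution is $\lambda_j\bar\psi(M_j,\pi_j)+O(\epsilon)+o(1)$. This proves convergence.

Now take a problem from Theorem 2. A randomized policy may be carried out by drawing all the actions $f_n(s)$ independently in advance. Its return is therefore the mean return of a random policy of the original kind. By (8), $x_{d+1}-x_{d+2}\le H$ on $X'$. Since $X\subset X'$, we have $K\subset K_d(X')$.

Let $x\in X'$ give equality, and take randomized policies whose normalized returns tend to $x$. The quantities $w$ and $c$ in (8) are now random. Both $G_0(w)$ and $c$ tend to 0 in mean, and the mean of $G_k(w)$ tends to $x_k$.

Fix $k\le d$ and define two functions of the drawn actions. Let $W$ be the value of $G_k$ at the word chosen at $p$ before the first *stop*, with $W=0$ if there is no *stop*. Let $W'$ be the expected terminal income of the process started at $k$, counting as zero the paths which visit $p$ or never reach a terminal state. Both are bounded by $\|\rho\|$. They are independent, because $W$ depends only on the actions drawn at $p$, and $W'$ only on those drawn elsewhere.

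If $\kappa c<1$, apply (7) to a day with $c_n\le c$. We find that $a_\tau$ is *stop*, so $W=G_k(w)$, and that $\epsilon\le\kappa c$. Obedient paths avoid $p$, so

$$|W-W'|\le2\|\rho\|\kappa c/\eta.$$

Thus $W-W'\to0$ in probability. Independence gives $\operatorname{var}W\le\operatorname{var}(W-W')\to0$. It follows that $G_k(w)\to x_k$ in probability for every $k\le d$. Since also $G_0(w)\to0$ in probability, Lemma 4(a) gives $(x_1,\dots,x_d)\in K$.

Two examples show how the behavior of the whole set differs from that of a stationary return.

EXAMPLE 1. *A point of $X$ need not be the limit for any one policy.* State 2 is absorbing and pays nothing. In state 1 we may earn 1 and stay, or earn nothing and move to state 2. The normalized returns from state 1 are 1 and the numbers $1-\beta^n$, $n\ge0$. Hence $X=[0,1]\times\{0\}$, although each fixed policy has limit $(0,0)$ or $(1,0)$. The lengths of the phases in Theorem 1 must therefore be allowed to depend on $\beta$.

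EXAMPLE 2. *The set of losses from optimality need not converge.* For a stationary policy, Theorem 4(a) of [3] supplies a constant term after the term of order $(1-\beta)^{-1}$. One might accordingly expect the unnormalized losses to have a limiting set.

Let states 2 and 3 be absorbing, with incomes 0 and $-1$. In state 1, one action pays 0 and leads to states 1 and 2 with equal probabilities. The other pays $-1$ and leads to state 3. The optimal return from state 1 is 0, and the nonzero losses are

$$(\beta/2)^n/(1-\beta),\qquad n\ge0.$$

Along $1-\beta=2^{-k}$, their finite positive limits are the numbers $2^j$, with $j$ any integer. Along $1-\beta=2^{-k}/3$, they are the numbers $3\cdot2^j$.
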